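# ON A PATH FOLLOWING METHOD FOR LIPSCHITZ SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $H:R^{n+1}\to R^n$ be locally Lipschitz. We consider an arc of solutions of $H(y)=0$ along which every matrix in Clarke's generalized Jacobian has rank $n$. The arc is not assumed to be rectifiable, or to be locally a graph over any direction. We give a predictor-corrector method which uses values of $H$ and convex full-rank enclosures of the generalized Jacobian on balls about its iterates. The method follows the arc without jumping and terminates.

Each step costs one evaluation of $H$. The number of further evaluations, over the whole arc, is at most $n+1$ times the description length of the arc at a specified resolution. For an arc of length $L$ and enclosures of radius $\rho$ and condition at most $\kappa$, a total of $O(n^2(1+\kappa^4L/\rho))$ evaluations suffices for accuracy $\rho/(48\kappa^2)$. For deterministic methods in the worst case, the number of steps is optimal up to a constant, and the factor $n+1$ is optimal up to a factor $\ln(n+1)$. Only evaluations are counted, not arithmetic.

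AMS (MOS) Subject Classifications - 65H10, 65H20, 49J52, 68Q25

Key Words - Path-following, continuation methods, generalized Jacobian, evaluation complexity

## SIGNIFICANCE AND EXPLANATION

Path following methods usually step along a tangent and return to the curve inside a hyperplane. For nonsmooth equations the curve may have no tangent, and there may be no suitable hyperplane, even though the natural rank condition holds.

The method of this paper needs neither. It keeps a weighted list of guesses for the whole curve. Each trial point either is a correct step or rules out a fixed share of the list. Since the list is kept from step to step, the corrections are paid for once for the whole curve.

## §1. INTRODUCTION

Homotopy methods, and the study of systems that depend on a parameter, lead to the problem of following a curve $y(p)$, $p^0\le p\le\bar p$, with

$$H(y(p))=0,\qquad H:R^{n+1}\to R^n .$$

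Garcia and Li [7, Theorem 3.4] proved that a predictor-corrector method does this in finitely many steps. They assume that $H$ is $C^2$, that $H'$ is Lipschitz, and that $H'$ has rank $n$ on the curve. Their corrector is Newton's method in a hyperplane transversal to the curve. Their step length is defined by the success of that corrector, and no count is given.

Later work supplies explicit steps and counts for smooth maps; see [1], the condition length bounds for polynomial systems in [3, 15], and the recent estimates in [12]. Nonsmooth problems have been treated for strongly regular variational inequalities [6] and under semismoothness assumptions [10, 14]. There the curve is a graph over a given parameter. For general Lipschitz maps two obstacles arise. Newton's method can fail even when Clarke's generalized Jacobian is nonsingular [9]. Moreover, a full-rank rectangular generalized Jacobian need not become nonsingular on any hyperplane [2]. Simplicial methods [1] need no derivatives, but counting the simplices near the curve gives bounds exponential in $n$.

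In this paper we prove finite termination for every locally Lipschitz $H$ whose generalized Jacobian has rank $n$ along the curve. The method is supplied with convex enclosures of the generalized Jacobian, which play the part of a known Lipschitz constant for $H'$. We also bound all the corrections together by a quantity that depends only on the dimension and on the shape of the arc at a specified resolution. For rectifiable arcs, the total number of evaluations is polynomial in $n$, in the condition of the enclosures, and in the ratio of length to radius. We know of no earlier polynomial bound under the rank condition alone.

Two ideas are borrowed. Choosing a query by Brouwer's theorem, so that every answer removes a fixed share of the candidates, is due to Chen, Li and Yannakakis [4] and Haslebacher, Lill, Schnider and Weber [8]. They use it to locate the fixed point of a contraction. Charging mistakes to the weight of one correct candidate is the halving argument of learning theory [11]. In our problem no square subsystem need be regular, so there is no distinguished next point to locate. We therefore take whole curves as candidates, and use an orientation of chords in place of a transversal hyperplane.

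Section 2 describes the method, Section 3 proves its convergence, and Section 4 gives the lower bounds.

## §2. A PREDICTOR-CORRECTOR ALGORITHM

Norms are Euclidean, and $N(x,\rho)$ is the open ball with center $x$ and radius $\rho$. Let $H$ be locally Lipschitz. Its generalized Jacobian $\partial H(z)$ is the convex hull of the limits of $H'(z_j)$, where $z_j\to z$ through points of differentiability. We use two facts from [5, Propositions 2.6.2 and 2.6.5]. The map $\partial H$ is upper semicontinuous with nonempty compact convex values. Also,

$$H(z)-H(z')=A(z-z')\quad\text{for some }A\in\operatorname{conv}\partial H([z',z]).\tag{2.1}$$

Let $P$ be an open interval containing $[p^0,\bar p]$. We are given $y:P\to R^{n+1}$ such that

$$\begin{aligned}&\text{(i) } y \text{ is continuous and locally injective;}\\&\text{(ii) } H(y(p))=0\text{ for }p\in P;\\&\text{(iii) every matrix in }\partial H(y(p))\text{ has rank }n,\text{ for }p\in P.\end{aligned}\tag{2.2}$$

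The hypotheses of [7] imply (2.2). Write $\Gamma=y([p^0,\bar p])$.

An *enclosure* at $x$ is a pair $(\rho,C)$, where $C$ is a compact convex set of $n\times(n+1)$ matrices of rank $n$, and $\partial H(z)\subset C$ for all $z\in N(x,\rho)$. Let $M$ be the largest norm of a matrix in $C$. Let $\sigma>0$ be the least $n$th singular value of a matrix in $C$. We call $M/\sigma$ the *condition* of the enclosure. Writing $Cd=\{Ad\mid A\in C\}$, we have from (2.1)

$$H(z)-H(z')\in C(z-z')\qquad\text{for }z,z'\in N(x,\rho).\tag{2.3}$$

Enclosures always exist near $\Gamma$. By upper semicontinuity, a small closed neighborhood of $\partial H(y(p))$ serves on some ball about $y(p)$. Take a finite subcover of $\Gamma$ and a Lebesgue number. This gives $\bar\rho>0$ and $\kappa\ge1$ such that every point within $\bar\rho$ of $\Gamma$ has an enclosure of radius $\bar\rho$ and condition at most $\kappa$. The same sets $C$ serve for any smaller radius.

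For $A$ of rank $n$, let $t(A)$ be the unit vector with

$$At(A)=0,\qquad \det\begin{bmatrix}A\\ t(A)^T\end{bmatrix}>0,$$

and let $A^+=A^T(AA^T)^{-1}$. Both depend continuously on $A$, and the range of $A^+$ is orthogonal to $t(A)$.

The following example shows why we give up hyperplanes. It realizes the obstruction of [2] on an explicit curve.

**Example 2.1.** Let $a_1,a_2,a_3\in R^2$ be unit vectors with sum zero. Let $\mathcal T$ be the convex hull of the $2\times3$ matrices $A_i=[a_i,\ I-a_ia_i^T]$.

Every matrix in $\mathcal T$ has rank 2. Indeed, suppose $w^T\sum\lambda_iA_i=0$ with $\|w\|=1$. The last two columns give $\sum\lambda_i(a_i\cdot w)^2=1$. Hence only one $\lambda_i$ is nonzero and $w=\pm a_i$, which contradicts the first column. By rotational symmetry $t(A_i)=\pm(0,a_i)$ with a common sign, so $\sum t(A_i)=0$.

Let $A(s)$ be a smooth periodic path in $\mathcal T$ through the three vertices, and put

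$$H(z)=A(\alpha\ln\|z\|)\,z,\qquad H(0)=0 .$$

For $z\ne0$, the matrix $H'(z)$ lies within $\alpha\max\|A'\|$ of $\mathcal T$. So for small $\alpha>0$, the curve $y(p)=p\,t(A(\alpha\ln|p|))$, $y(0)=0$, satisfies (2.2).

For any vector $b$, the numbers $b\cdot t(A_i)$ sum to zero, so $b\cdot t(A(s))$ vanishes in every period. Thus every hyperplane through $y(0)$ meets the curve in a sequence of points tending to $y(0)$.

We now describe the method. Its data are $x^0=y(p^0)$, a tolerance $\varepsilon>0$, a number $\kappa\ge1$, and two further items.

The first is a procedure which supplies, at any point within $\varepsilon$ of $\Gamma$, an enclosure with

$$M/\sigma\le\kappa,\qquad \rho\ge48\kappa^2\varepsilon .\tag{2.4}$$

We have just seen that one exists for suitable $\kappa$ and all small $\varepsilon$.

The second is a countable family $\mathcal G$ of compact subsets of $R^{n+1}$, the *candidates*, with weights $\pi(G)>0$ of total at most 1. Put $\eta=\varepsilon/\kappa^2$. We say that $G$ *fits* the arc if

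$$\Gamma\subset G\subset\{z\mid \operatorname{dist}(z,\Gamma)\le\eta\}.\tag{2.5}$$

No knowledge of the arc is required here. Corollary 3.6 gives one family which contains a fitting candidate for every arc starting at $x^0$.

The method keeps a subfamily $\mathcal S$, initially $\mathcal G$. Suppose it has reached $x=x^k$, where the enclosure is $(\rho,C)=(\rho_k,C_k)$. Define the step length and the set of predictors by

$$\Delta=\Delta_k=\frac{\rho}{12\kappa},\qquad q(A)=x-A^+H(x)+\Delta\,t(A),\qquad Q=\{q(A)\mid A\in C\}.\tag{2.6}$$

Note that $\Delta\ge4\kappa\varepsilon$ and

$$H(x)+A(q(A)-x)=0.\tag{2.7}$$

Let $B$ be the closed ball with center $x$ and radius $\rho/2$. For $q\in Q$ and $u\in R^n$ put

$$f_G(q,u)=\max_{z\in G\cap B}\operatorname{dist}\big(u,\,C(q-z)\big),$$

with $f_G=0$ if $G\cap B$ is empty. This measures how badly the value $H(q)=u$ would conflict with (2.3) if $G$ consisted of zeros. The function $f_G$ is continuous, and it is convex in $u$. Let

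$$\mathcal S(q,u)=\{G\in\mathcal S\mid f_G(q,u)<f_G(q,0)\}.$$

We call $q\in Q$ *balanced* if

$$\pi\Big(\mathcal S\big(q,\,H(x)+A(q-x)\big)\Big)\le\frac n{n+1}\,\pi(\mathcal S)\qquad\text{for every }A\in C.\tag{2.8}$$

Lemma 3.5 shows that a balanced point exists. Step $k$ is as follows.

1. *Predictor.* Choose a balanced $q\in Q$ and evaluate $H(q)$.
2. *Test.* If $\|H(q)\|\le\sigma\varepsilon$, accept $x^{k+1}=q$ and pass to step $k+1$, keeping $\mathcal S$.
3. *Corrector.* Otherwise reject $q$, replace $\mathcal S$ by $\mathcal S(q,H(q))$, and return to 1.

As in [7], the method is stopped when it comes near the end of the arc. Any stopping test that is met when $\|x^k-y(\bar p)\|<\rho_k/2$ will be met by the step named in Theorem 3.4.

Choosing a balanced point requires no evaluation of $H$. We give no bound on the arithmetic that it requires.

## §3. CONVERGENCE OF THE PREDICTOR-CORRECTOR METHOD

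In this section $H$ is locally Lipschitz and (2.2) holds. We begin by attaching a sign to a vector that is nearly annihilated by a matrix of an enclosure.

**Proposition 3.1.** *Let $C$ belong to an enclosure and let $\theta\ge0$. Let $Z$ be a connected set of vectors $d$, each satisfying $\|d\|>\theta/\sigma$ and $\operatorname{dist}(0,Cd)\le\theta$. Then $t(A)\cdot d$ is nonzero, and has the same sign, for all $d\in Z$ and $A\in C$ with $\|Ad\|\le\theta$.*

*Proof:* If $t(A)\cdot d=0$, then $\|Ad\|\ge\sigma\|d\|>\theta$. So the products in question are nonzero.

For fixed $d$, the set $\{A\in C\mid\|Ad\|\le\theta\}$ is nonempty and convex. Hence the sign depends only on $d$. By compactness of $C$ and continuity of $t$, the vectors of either sign form a relatively closed subset of $Z$. Since $Z$ is connected, one of these two subsets is empty. ∎

With $\theta=0$, this orients the chords of the curve.

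**Proposition 3.2.** *There is $\omega\in\{1,-1\}$ with the following property. Let $(\rho,C)$ be an enclosure at $x$, let $p<p'$, and suppose $y([p,p'])\subset N(x,\rho)$. Then $c=y(p')-y(p)$ is nonzero, some $A\in C$ has $Ac=0$, and every such $A$ has $c=\omega\|c\|\,t(A)$.*

*Proof:* Fix an enclosure and a compact interval $I$ whose image lies in its ball. By (2.3), each chord of $y(I)$ is annihilated by a matrix of $C$.

Suppose that $y$ is not injective on $I$. By local injectivity and compactness, there is a least $h>0$ such that $y(p)=y(p+h)$ for some $p,p+h\in I$. The pairs $s,s'\in I$ with $0<s'-s<h$ form a convex set, and their chords are nonzero. By Proposition 3.1, these chords all have one sign. But the chords of $[p,p+h/2]$ and $[p+h/2,p+h]$ are negatives of each other. This is a contradiction.

So $y$ is injective on $I$. Proposition 3.1 now gives a common sign to all chords $y(s')-y(s)$ with $s<s'$ in $I$.

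Next, suppose $y(p)$ lies in the balls of two enclosures, with matrix sets $C$ and $C'$. By (2.1), a short chord starting at $y(p)$ is annihilated by a matrix in $C\cap C'$. The two enclosures therefore give it the same sign. Every $y(p)$ lies in the ball of some enclosure, so this sign is a locally constant function on $P$. Hence it is constant. ∎

We assume from now on that $\omega=1$. Otherwise change the sign of the first equation. This is the usual choice of the direction of travel.

Consider step $k$, and suppose that for some $p^k\in[p^0,\bar p]$

$$\|x^k-y(p^k)\|\le\varepsilon,\qquad y([p^k,\bar p])\not\subset N(x^k,\rho_k/2).\tag{3.1}$$

Let $p^+\in(p^k,\bar p]$ be the first parameter after $p^k$ with $\|y(p^+)-x^k\|=\rho_k/2$. We drop the index $k$ from $x,\rho,C,\Delta$. By (2.3), $\|H(x)\|\le M\varepsilon$. Hence every $q\in Q$ satisfies

$$\Delta\le\|q-x\|\le\Delta+\kappa\varepsilon,\qquad \|q-y(p^k)\|\le2\Delta.\tag{3.2}$$

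In particular, $Q\subset N(x,\rho)$.

The next proposition takes the place of transversality. It rests on the fact that a predictor is ahead of $y(p^k)$ and behind $y(p^+)$.

**Proposition 3.3.** *Assume (3.1). Let $q\in Q$ and $0\le\theta\le M\varepsilon$, and suppose that*

$$\operatorname{dist}\big(0,\,C(q-y(p))\big)\le\theta\qquad\text{for all }p\in[p^k,p^+].$$

*Then $\|q-y(p)\|\le\theta/\sigma$ for some $p\in(p^k,p^+)$.*

*Proof:* Write $d(p)=q-y(p)$, and let $q=q(A_0)$. By (2.6) and (2.7),

$$\|A_0d(p^k)\|\le\|H(x)\|+M\varepsilon\le2M\varepsilon,\qquad t(A_0)\cdot d(p^k)\ge\Delta-\varepsilon\ge3\kappa\varepsilon .$$

Thus $\|d(p^k)\|>2M\varepsilon/\sigma$. Apply Proposition 3.1 to this single vector, with tolerance $2M\varepsilon\ge\theta$. It shows that $t(A)\cdot d(p^k)>0$ for every $A\in C$ with $\|Ad(p^k)\|\le\theta$.

Now let $c=y(p^+)-y(p^k)$. Then $\|c\|\ge\rho/2-\varepsilon=6\kappa\Delta-\varepsilon$. By Proposition 3.2, there is $A_1\in C$ with $c=\|c\|t(A_1)$. Since $d(p^+)=d(p^k)-c$, (3.2) gives

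$$\|A_1d(p^+)\|\le2M\Delta,\qquad t(A_1)\cdot d(p^+)\le2\Delta-6\kappa\Delta+\varepsilon\le-3\kappa\Delta .$$

Thus $\|d(p^+)\|>2M\Delta/\sigma$. Apply Proposition 3.1 with tolerance $2M\Delta\ge\theta$. It shows that $t(A)\cdot d(p^+)<0$ for every $A\in C$ with $\|Ad(p^+)\|\le\theta$.

Both end vectors have norm greater than $\theta/\sigma$. If the same held for all $p$ between them, their opposite signs would contradict Proposition 3.1 with $Z=d([p^k,p^+])$. ∎

We can now state the main result.

**Theorem 3.4.** *Let $H$ be locally Lipschitz and let $y$ satisfy (2.2), oriented so that $\omega=1$. Suppose that the enclosures supplied satisfy (2.4), and that some $G^*\in\mathcal G$ fits the arc. Then, for any choice of the balanced points, there are a finite $m\ge0$ and parameters $p^0<p^1<\dots<p^m\le\bar p$ such that:*

*(i) $\|x^k-y(p^k)\|\le\varepsilon$ for $0\le k\le m$;*

*(ii) for $k<m$, we have $y([p^k,p^{k+1}])\subset N(x^k,\rho_k/2)$ and $\|y(p^{k+1})-y(p^k)\|\ge\Delta_k/2$;*

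*(iii) $y([p^m,\bar p])\subset N(x^m,\rho_m/2)$;*

*(iv) the number of evaluations of $H$ made in reaching $x^m$ is at most*

$$m+(n+1)\ln\frac1{\pi(G^*)} .\tag{3.3}$$

For the proof we need to know that the predictor is well defined. The following lemma adapts the centerpoint arguments of [4, 8]. The set $Q$ need not be convex, so Brouwer's theorem is applied in the space of matrices.

**Lemma 3.5.** *For every nonempty $\mathcal S\subset\mathcal G$, there is a balanced point in $Q$.*

*Proof:* Put $W=\pi(\mathcal S)$ and $u(q,A)=H(x)+A(q-x)$. Suppose that no point is balanced. Then for each $q\in Q$ there are $A\in C$ and a finite subfamily of $\mathcal S$, of weight greater than $nW/(n+1)$, whose members satisfy

$$f_G(q,u(q,A))<f_G(q,0).\tag{3.4}$$

These finitely many strict inequalities persist near $q$. Since $Q$ is compact, we obtain a finite open cover $\{O_i\}$ of $Q$, matrices $A_i\in C$, and subfamilies $\mathcal S_i$ of weight greater than $nW/(n+1)$, such that (3.4) holds for $q\in O_i$, $A=A_i$ and $G\in\mathcal S_i$.

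Let $\{\varphi_i\}$ be a continuous partition of unity subordinate to this cover. The map

$$A\mapsto\sum_i\varphi_i(q(A))\,A_i$$

sends $C$ continuously into itself. By Brouwer's theorem it has a fixed point $\bar A$. Put $\bar q=q(\bar A)$. By (2.7),

$$\sum_i\varphi_i(\bar q)\,u(\bar q,A_i)=u(\bar q,\bar A)=0 .$$

By Carathéodory's theorem in $R^n$, there is a set $J$ of at most $n+1$ indices, all with $\bar q\in O_i$, such that $0$ is a convex combination of the vectors $u(\bar q,A_i)$, $i\in J$. Each $\mathcal S_i$ omits less than $W/(n+1)$ of the weight. So some $G$ belongs to every $\mathcal S_i$, $i\in J$. By convexity and (3.4),

$$f_G(\bar q,0)\le\max_{i\in J}f_G(\bar q,u(\bar q,A_i))<f_G(\bar q,0),$$

which is impossible. ∎

*Proof of Theorem 3.4.* We argue by induction on $k$. Suppose that $\|x^k-y(p^k)\|\le\varepsilon$ and $G^*\in\mathcal S$, as is true for $k=0$. If $y([p^k,\bar p])\subset N(x^k,\rho_k/2)$, put $m=k$. Otherwise (3.1) holds, and we examine a trial point $q$ of step $k$.

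*Suppose $q$ is accepted.* For $p\in[p^k,p^+]$, (2.3) gives $H(q)\in C(q-y(p))$. So Proposition 3.3 applies with $\theta=\sigma\varepsilon$. It yields $p^{k+1}\in(p^k,p^+)$ with $\|q-y(p^{k+1})\|\le\varepsilon$. By (3.2),

$$\|y(p^{k+1})-y(p^k)\|\ge\Delta-2\varepsilon\ge\Delta/2 .$$

This proves (i) and (ii) for the step.

*Suppose $q$ is rejected.* We show that $G^*$ is kept. By (2.5), each $z\in G^*\cap B$ is within $\eta$ of a point $z'\in\Gamma$. This point lies in $N(x,\rho)$, so $H(q)\in C(q-z')$. Hence

$$f_{G^*}(q,H(q))\le M\eta .$$

Suppose we also had $f_{G^*}(q,0)\le M\eta$. Since $y([p^k,p^+])\subset G^*\cap B$, Proposition 3.3 would apply with $\theta=M\eta$. It would give $p\in(p^k,p^+)$ with $\|q-y(p)\|\le\kappa\eta$. Then

$$\|H(q)\|\le M\kappa\eta=M\varepsilon/\kappa\le\sigma\varepsilon ,$$

and $q$ would have been accepted. Therefore $f_{G^*}(q,0)>M\eta$, and $G^*\in\mathcal S(q,H(q))$.

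*Counting.* By (2.3), $H(q)=H(x)+A(q-x)$ for some $A\in C$. So by (2.8), each rejection multiplies $\pi(\mathcal S)$ by at most $n/(n+1)$. After $r$ rejections, in all the steps together,

$$\pi(G^*)\le\Big(\frac n{n+1}\Big)^r\le e^{-r/(n+1)} .$$

Thus $r\le(n+1)\ln(1/\pi(G^*))$. In particular, each step ends with an acceptance.

Finally, $\|y(p^{k+1})-y(p^k)\|\ge\Delta_k/2\ge2\varepsilon$. Since $y$ is uniformly continuous on $[p^0,\bar p]$, the increments $p^{k+1}-p^k$ are bounded below. So the induction stops at a finite $m$, which proves (iii). The value $H(x^k)$ is known when step $k$ begins. Hence there are $m+r$ evaluations, and (iv) follows. ∎

The number $\ln(1/\pi(G^*))$ is the description length of the arc in the family $\mathcal G$. One family serves for all arcs.

**Corollary 3.6.** *There is a weighted family $\mathcal G$, depending only on $n$, $\eta$ and $x^0$, which contains a fitting candidate for every arc $\Gamma$ starting at $x^0$. With this family and the other hypotheses of Theorem 3.4, the following holds. Take any polygonal line that starts at $x^0$ and is within Hausdorff distance $\eta/4$ of $\Gamma$, and let $\ell_1,\dots,\ell_J$ be the lengths of its segments. Then the number of evaluations is at most*

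$$m+(n+1)(2n+3)\sum_{j=1}^J\ln\Big(5+\frac{8\ell_j}\eta\Big).\tag{3.5}$$

*Proof:* Take a maximal subset of $R^{n+1}$ whose points are at least $\eta/4$ apart. List its points $\zeta_1,\zeta_2,\dots$ by nondecreasing norm. Every point of $R^{n+1}$ is within $\eta/4$ of one of them. Comparing volumes gives

$$i\le(1+8\|\zeta_i\|/\eta)^{n+1}.$$

To each nonempty finite sequence $(i_1,\dots,i_J)$ associate the polygonal line with vertices $w_0=x^0$ and $w_j=w_{j-1}+\zeta_{i_j}$. Its closed $\eta/2$-neighborhood is a candidate, with weight

$$\prod_{j=1}^J\frac1{2i_j(i_j+1)} .$$

The weights sum to $\sum_{J\ge1}2^{-J}=1$.

Polygonal lines as in the statement exist, by uniform continuity of $y$. Given one, with vertices $v_j$, choose the $i_j$ successively so that $\|w_j-v_j\|\le\eta/4$. The resulting line is within Hausdorff distance $\eta/2$ of $\Gamma$, so its candidate fits. Moreover $\|\zeta_{i_j}\|\le\ell_j+\eta/2$, whence

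$$\ln\big(2i_j(i_j+1)\big)\le\ln4+2\ln i_j\le(2n+3)\ln(5+8\ell_j/\eta).$$

Now use (3.3). ∎

**Corollary 3.7.** *Let $H$ be locally Lipschitz and let (2.2) hold. Use the family of Corollary 3.6, enclosures of a constant radius $\rho$ and condition at most $\kappa$, and $\varepsilon=\rho/(48\kappa^2)$.*

*(a) For each $\tau>0$, if $\rho$ is small enough, the method reaches $p^m\ge\bar p-\tau$ after finitely many evaluations.*

*(b) If the arc has finite length $L$, then $m\le24\kappa L/\rho$, and the number of evaluations is $O\big(n^2(1+\kappa^4L/\rho)\big)$.*

*(c) If, in addition, the arc consists of $J_0$ pieces of class $C^2$ with curvature at most $\chi$, then the number of evaluations is at most*

$$\frac{24\kappa L}\rho+(n+1)(2n+3)\Big(J_0+L\sqrt{\chi/(2\eta)}\Big)\ln\Big(5+\frac{8L}\eta\Big).$$

*Proof:* (a) We may assume $\tau<\bar p-p^0$. Take $\rho$ less than the diameter of $y([\bar p-\tau,\bar p])$, which is positive. By Theorem 3.4(iii), $p^m\ge\bar p-\tau$.

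(b) By Theorem 3.4(ii), each step covers a length of at least $\rho/(24\kappa)$. Divide the arc into $\lceil4L/\eta\rceil$ parts of length at most $\eta/4$, and use the inscribed polygonal line in (3.5). Here $\eta=\rho/(48\kappa^4)$.

(c) A subarc of length $h$ within one piece is within Hausdorff distance $\chi h^2/8$ of its chord. Divide each piece into parts of length at most $\sqrt{2\eta/\chi}$, leaving it whole if $\chi=0$, and apply (3.5). ∎

Part (a) is the conclusion of [7, Theorem 3.4], now without differentiability or transversality.

Let us return to the smooth case. Suppose $H'$ has a known Lipschitz constant $K$, and let $s(x)$ be the $n$th singular value of $H'(x)$. At step $k$ we may multiply $H$ by the positive definite matrix $(H'(x^k)H'(x^k)^T)^{-1/2}$. This does not affect the proof, since the zeros and the orientation are unchanged, and a step inherits only the bound $\|x^k-y(p^k)\|\le\varepsilon$ and the family $\mathcal S$.

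The scaled Jacobian at $x^k$ has orthonormal rows. The matrices within $1/2$ of it form an enclosure with $\rho_k=s(x^k)/(2K)$ and $\kappa=3$. Take $\varepsilon$ small enough for (2.4). Since $s$ is $K$-Lipschitz, $s\le2s(x^k)$ along the first $\Delta_k/2$ of arc length after $y(p^k)$. With $p$ the arc length, it follows that

$$m\le288\int_{p^0}^{\bar p}\frac{K}{s(y(p))}\,dp .$$

This is a condition length bound of the familiar kind. Each step uses one Jacobian, to form the enclosure. The total number of corrections is still bounded by the second term of (3.5).

## §4. LOWER BOUNDS

We show that neither term of (3.3) can be much improved. A method is here any deterministic procedure that knows the enclosures and the starting point, and evaluates $H$ at points of its choice. Write points of $R^{n+1}$ as $(w,v)$, with $w\in R^n$ and $v\in R$.

The first result concerns the number of steps. Let $\kappa\ge2$ and $\gamma=\sqrt{\kappa^2-1}$. Consider the maps

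$$H(w,v)=w-g(v)e_1,$$

where $g$ is $\gamma$-Lipschitz and $g(0)=0$. Let $\Gamma$ be the part of the zero curve with $0\le v\le L$. On every ball, these maps have the common enclosure $\{[I,\ ce_1]\mid|c|\le\gamma\}$, whose condition is $\kappa$.

**Proposition 4.1.** *Suppose that, for each of these maps, a method returns points within $\rho$ of $\Gamma$ such that the balls of radius $\rho$ about them cover $\Gamma$. Then for $g=0$ it makes at least $\kappa L/(8\rho)-1$ evaluations.*

*Proof:* Suppose it makes $T$ evaluations for $g=0$. Some open subinterval of $[0,L]$, of length at least $L/(T+1)$, contains the last coordinate of none of the points evaluated.

If this length exceeds $4\rho/\gamma$, let $g$ be the tent function with slopes $\pm\gamma$ on that interval, and zero elsewhere. The method receives the same values as before and returns the same points. These are within $\rho$ of the axis $w=0$, while the top of the tent is more than $2\rho$ from the axis. So the balls do not cover $\Gamma$.

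Hence $T+1\ge\gamma L/(4\rho)\ge\kappa L/(8\rho)$. ∎

For $g=0$, Corollary 3.7(c) gives $24\kappa L/\rho+O(n^2\ln(2+L/\eta))$ evaluations. The leading term is therefore optimal up to a constant.

The second result concerns the factor $n+1$. Its proof uses a resisting oracle in the manner of Nemirovsky and Yudin [13].

**Proposition 4.2.** *There is a class of Lipschitz maps satisfying (2.2), with a common enclosure on every ball, in which the arc is always one of $n+1$ fixed segments starting at $0$. For any $\varepsilon>0$, a method that always returns a point within $\varepsilon$ of the arc and more than $3\varepsilon$ from $0$ needs at least $n$ evaluations in the worst case.*

*Proof:* Let $a_0,\dots,a_n\in R^n$ be unit vectors with $a_i\cdot a_j=-1/n$ for $i\ne j$. Then $\sum a_j=0$. Put $\alpha=1/(8n^2)$ and $\beta=1/(n+1)$.

A map of the class is specified by an index $i$ and a ranking $r$ of the other indices by $1,\dots,n$. Define

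$$g_j=a_j,\quad l_j=a_j\cdot w-\beta r(j)v\quad(j\ne i),\qquad\qquad g_i=-\frac{a_i}{2n},\quad l_i=g_i\cdot w-v .$$

Let $\lambda$ be the Euclidean projection of $l/\beta$ on $\{\lambda\ge0\mid\sum\lambda_j=v_+\}$, where $v_+=\max(v,0)$. Set

$$H(w,v)=\alpha w+\sum_j\lambda_jg_j .$$

For $v>0$ we have $\lambda_j=(l_j/\beta-\xi)_+$, with $\xi$ determined by $\sum\lambda_j=v$. Each $\lambda_j$ is at most $v$, and so

$$l_j\le\max_{j'}l_{j'}-\beta v\quad\text{implies}\quad\lambda_j=0 .\tag{4.1}$$

Omitting such an index does not change the other coordinates of $\lambda$.

The projection is nonexpansive and monotone in $l/\beta$. For fixed $l$, its coordinates are nondecreasing in $v_+$ and sum to $v_+$. Hence $H$ has a Lipschitz constant $M_0$ depending only on $n$, and $H-\alpha w$ is monotone in $w$. So a common enclosure is given by the matrices $[F,c]$ of norm at most $M_0$ with $z\cdot Fz\ge\alpha\|z\|^2$ for all $z\in R^n$.

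At $w=4nva_i$ with $v>0$, we have $l_i=-3v$ and $l_j\le-4v$ for $j\ne i$. By (4.1), $\lambda_i=v$, and so $H=0$. Thus $y(p)=(4np_+a_i,\ p)$ satisfies (2.2). We take $p^0=0$ and any fixed $\bar p>0$. The arc depends only on $i$.

We now choose the ranking while the method runs. A query with $v\le0$ has the answer $\alpha w$. At a query with $v>0$, give the next rank to an unranked index that maximizes $a_j\cdot w$. Any index ranked later will then satisfy the hypothesis of (4.1) at this query.

The same is true of the special index $i$, whichever unranked index it turns out to be. To see this, let $\mu=\max_{0\le j\le n}a_j\cdot w$. Then $\mu\ge0$, and the maximum is attained at a ranked index. So $\max_jl_j\ge\mu-n\beta v$. Since $a_i\cdot w\ge-n\mu$,

$$l_i\le\mu/2-v\le\mu-n\beta v-\beta v .$$

The answer is therefore determined by the indices already ranked.

After at most $n-1$ evaluations, two indices remain unranked, and either can be $i$. The two corresponding segments make an obtuse angle, because $(4na_i,1)\cdot(4na_j,1)=1-16n<0$. A point within $\varepsilon$ of both is therefore within $3\varepsilon$ of $0$. So the method fails on one of the two maps. ∎

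Take these $n+1$ segments as candidates of equal weight, with $\bar p$ large enough that $m\ge1$. By Theorem 3.4 and (3.2), our method finds such a point in its first step, with at most $1+(n+1)\ln(n+1)$ evaluations. The factor $n+1$ in (3.3) thus cannot be replaced by $o(n/\ln n)$. We do not claim that the powers of $n$ and $\kappa$ in the evaluation bound of Corollary 3.7(b) are optimal.
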